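# A Short Proof of Identification-Robust Inference on Dynamic Local Average Treatment Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Casini, McCloskey, Rolla and Pala (2025) compute the Anderson–Rubin, Lagrange multiplier and conditional likelihood ratio tests on the subsample where the instruments look strongest. Their main inference theorem states that these tests keep their usual asymptotic null rejection probabilities under weak instruments. It assumes laws of large numbers, a functional central limit theorem, consistent variance estimators, and score covariances proportional to the overlap of subsamples. This paper gives a shorter proof of all three parts under the same conditions. One triangular change of variables replaces the covariance calculations. One elementary inequality then replaces the selected subsample by a Gaussian counterpart at which the tests are exact, so no limit theory for the selected subsample is needed. We also condense the proof of their theorem identifying individual compliers under deterministic complier status and locally stable means.

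**JEL Classification:** C12, C26, C32.

## 1 Introduction

An instrument may move a policy variable in some periods and leave it unchanged in others. Instrumental variables (IV) methods then measure a local average treatment effect (LATE) for the periods that respond [cf. Imbens and Angrist (1994)]. Casini, McCloskey, Rolla and Pala (2025), henceforth CMRP, develop this idea for time series. Their Theorem 2.1 identifies the responding dates. Their Theorem 6.1 states that one may search for the most strongly identified subsample, run identification-robust tests on it, and still use the ordinary critical values when the instruments are weak.

We take Theorem 6.1 as the main theorem, since it is the one that requires a substantial proof. We prove it for any number of instruments and any fixed bound on the number of regimes. The hypotheses are CMRP's five assumptions, interpreted as in their own proof (see Section 3). That proof is the only one we know of, and we simplify it in two ways.

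First, we remove most of the computation. CMRP expand a residual cross-product into six terms, derive the limits of two statistics separately, and then calculate a variance and a cross-covariance. We bound the residuals with one projection identity. We then observe that the two statistics are the halves of a single whitened vector, so their noise terms are independent *and identically distributed* in the limit.

Second, we do not need the selected subsample to converge. CMRP assert that it converges in distribution. They also infer that it is asymptotically independent of the first statistic because it is a function of the second. These steps need an argument, because the maximizer is a discontinuous function of the objective (Example 3.1). The standard argument would establish compactness, continuity of the limit objective and uniqueness of its maximizer [cf. Kim and Pollard (1990)], and then apply an argmax theorem. We instead stay on the finite set of candidates and use one inequality, proved in a few lines from the fact that the two noise terms have the same law.

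Several ideas come from earlier work. Orthogonalizing and conditioning are due to Kleibergen (2002) and Moreira (2003); see also Andrews, Moreira and Stock (2006). Magnusson and Mavroeidis (2014) use these devices with an estimated break date, and theirs is the closest precursor of CMRP's theorem. Controlling near-maximizers of a Gaussian process by mixing in an independent copy is the rotation argument of Chatterjee, Dembo and Ding (2013). Ota (2026) notes that it extends to processes with drift and proves sharp second-moment bounds. Our Lemma A.2 is an elementary vector version of that argument, which we prove in full. The conditional law of the likelihood ratio statistic was derived by Andrews, Moreira and Stock (2007) and Hillier (2009), and we rederive the form we need. Our contribution is to notice that the testing problem already contains the independent copy, namely the Anderson–Rubin score, and to build the proof on this fact.

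Section 2 states the complier theorem. Its original proof is already short, and we only condense it. Section 3 states the main theorem and explains the argument. Section 4 concludes, and the Appendix contains the proofs, which use no lemma of CMRP.

## 2 Identification of Compliers

A binary instrument equals one on a fixed set of policy dates $\mathbf P$ and zero on the remaining control dates $\mathbf C$. The potential treatments $D_t(0)$ and $D_t(1)$ have finite means. We observe $D_t=D_t(1)$ on $\mathbf P$ and $D_t=D_t(0)$ on $\mathbf C$. Date $t$ is a *complier* if $\Delta_t=D_t(1)-D_t(0)$ is positive with probability one.

Let $\overline D_{P,t,n}$ and $\overline D_{C,t,n}$ average the treatment over the last $n$ policy dates and the last $n$ control dates, respectively, up to and including $t$. Let $s^*(t)$ be the policy date nearest to $t$. Limits are taken as $n_0,n_1\to\infty$ with $n_0/|\mathbf C|\to0$ and $n_1/|\mathbf P|\to0$. The following are CMRP's Assumptions 2.6–2.8.

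**Assumption 2.1.** $\mathbb P(\Delta_t>0)\in\{0,1\}$ for every $t$.

**Assumption 2.2.** (i) $\overline D_{C,t,n_0}\to_{\mathbb P}\mathbb E D_t$ for $t\in\mathbf C$. (ii) $\mathbb ED_{t-1}(0)=\mathbb ED_t(0)$ for $t\in\mathbf P$.

**Assumption 2.3.** (i) $\overline D_{P,t,n_1}\to_{\mathbb P}\mathbb E D_t$ for $t\in\mathbf P$. (ii) $\mathbb ED_{s^*(t)}(1)=\mathbb ED_t(1)$ for $t\in\mathbf C$.

**Theorem 2.1** (CMRP, Theorem 2.1). *Under Assumptions 2.1–2.3:*

*(i) a date $t\in\mathbf P$ is a complier exactly when $\overline D_{P,t,n_1}-\overline D_{C,t-1,n_0}$ has a positive probability limit;*

*(ii) a date $t\in\mathbf C$ is a complier exactly when $\overline D_{P,s^*(t),n_1}-\overline D_{C,t,n_0}$ has a positive probability limit.*

## 3 Identification-Robust Inference

### 3.1 Model and Test Statistics

Fix $\epsilon\in(0,1)$ and an integer $m_+\ge1$. Let $\mathcal S_\infty$ consist of the unions of between one and $m_+$ disjoint intervals $(\lambda_L,\lambda_R]\subseteq(0,1]$, each of length at least $\epsilon$. Write $\pi(\mathbf S)$ for the Lebesgue measure of $\mathbf S$. The candidate subsamples form the finite set $\mathcal S_T$ of those $\mathbf S\in\mathcal S_\infty$ with $\pi(\mathbf S)>\epsilon$ whose endpoints are multiples of $1/T$. Let $C(\mathbf S)$ be the $T\times T$ diagonal matrix with entries $\mathbf 1\{t/T\in\mathbf S\}$.

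With $q$ instruments $Z$, $p$ exogenous regressors $X$ and an unknown $\mathbf S_{0,T}\in\mathcal S_T$, the model is
$$Y=D\beta+X\gamma_1+U,\qquad D=C(\mathbf S_{0,T})Z\theta+X\gamma_2+e .$$
Its reduced form is
$$y=[Y:D]=C(\mathbf S_{0,T})Z\theta\,(\beta,1)+X\eta+v,\tag{3.1}$$
where $\eta=[\gamma_1+\beta\gamma_2:\gamma_2]$ and $v=[U+\beta e:e]$. We test $H_0:\beta=\beta_0$. Put $a_0=(\beta_0,1)'$ and $b_0=(1,-\beta_0)'$, so that $a_0'b_0=0$.

Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm, $P_B$ is the projection on the columns of $B$, and $M_B=I-P_B$. Define
$$w(\mathbf S)=[C(\mathbf S)Z:X],\qquad \overline Z(\mathbf S)=M_XC(\mathbf S)Z,\qquad \widehat\Sigma_v(\mathbf S)=\frac{y'M_{w(\mathbf S)}y}{T-q-p}.$$
For a positive definite (p.d.) matrix $\Sigma$ with $q\times q$ blocks $\Sigma_{ij}$, let $\Sigma_{2\cdot1}=\Sigma_{22}-\Sigma_{21}\Sigma_{11}^{-1}\Sigma_{12}$ and
$$L(\Sigma)=\begin{bmatrix}\Sigma_{11}^{-1/2}&0\\-\Sigma_{2\cdot1}^{-1/2}\Sigma_{21}\Sigma_{11}^{-1}&\Sigma_{2\cdot1}^{-1/2}\end{bmatrix}.$$
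This is the block Gram–Schmidt matrix. It is continuous in $\Sigma$ and satisfies
$$L(\Sigma)\,\Sigma\,L(\Sigma)'=I_{2q},\qquad L(\lambda\Sigma)=\lambda^{-1/2}L(\Sigma)\quad(\lambda>0).\tag{3.2}$$

Given a long-run variance estimator $\widehat\Sigma_{v\overline Z}(\mathbf S)$, CMRP's two $q$-dimensional statistics, stacked, are
$$\begin{bmatrix}N_{1,T}(\mathbf S)\\N_{2,T}(\mathbf S)\end{bmatrix}=L\big(\widehat\Sigma_{v\overline Z}(\mathbf S)\big)\,\mathrm{vec}\Big(T^{-1/2}\,\overline Z(\mathbf S)'y\,\big[b_0:\widehat\Sigma_v(\mathbf S)^{-1}a_0\big]\Big).\tag{3.3}$$
The selected subsample $\widehat{\mathbf S}_T$ is any measurable maximizer of $\|N_{2,T}(\mathbf S)\|$ over $\mathcal S_T$. Write $\widehat N_k=N_{k,T}(\widehat{\mathbf S}_T)$ and $\widehat R=\|\widehat N_2\|$. The test statistics are
$$AR_T=\|\widehat N_1\|^2,\qquad LM_T=\frac{(\widehat N_1'\widehat N_2)^2}{\widehat R^2},\qquad LR_T=\ell(AR_T,LM_T,\widehat R),$$
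where
$$\ell(a,b,r)=\tfrac12\Big(a-r^2+\sqrt{(a-r^2)^2+4br^2}\Big).$$
They may be defined arbitrarily when a required inverse does not exist, an event whose probability will be seen to vanish.

Let $\alpha\in(0,1)$ and $\mathcal Z\sim\mathscr N(0,I_q)$. For $r\geq0$ and a unit vector $u$, the conditional critical value $\kappa_\alpha(ru)$ is the $1-\alpha$ quantile of $\ell(\|\mathcal Z\|^2,(u'\mathcal Z)^2,r)$.

### 3.2 Assumptions and Main Result

The following are CMRP's Assumptions 6.1–6.5.

**Assumption 3.1.** For a nonrandom function $Q$ with $\inf_{\mathbf S\in\mathcal S_\infty}\lambda_{\min}(Q(\mathbf S,\mathbf S))>0$,
$$\max_{\mathbf S,\mathbf S'\in\mathcal S_T}\|T^{-1}w(\mathbf S)'w(\mathbf S')-Q(\mathbf S,\mathbf S')\|\to_{\mathbb P}0 .$$

**Assumption 3.2.** $T^{-1}v'v\to_{\mathbb P}\Sigma_v$, which is p.d.

**Assumption 3.3.** The process $\xi_T(\mathbf S)=T^{-1/2}w(\mathbf S)'v$, $\mathbf S\in\mathcal S_\infty$, converges weakly to a centered Gaussian process $\mathscr G$.

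This is a functional central limit theorem in the usual sense: convergence holds in the supremum norm and the limit is tight.

Using the blocks of $Q(\mathbf S,\mathbf S)$, put $J(\mathbf S)=[I_q:-Q_{12}Q_{22}^{-1}]$. The limit score and its covariance kernel are
$$\Gamma(\mathbf S)=\mathrm{vec}\big(J(\mathbf S)\mathscr G(\mathbf S)[b_0:\Sigma_v^{-1}a_0]\big),\qquad \Sigma_{v\overline Z}(\mathbf S,\mathbf S')=\mathrm{Cov}\big(\Gamma(\mathbf S),\Gamma(\mathbf S')\big).$$
CMRP introduce $\Sigma_{v\overline Z}$ as the long-run covariance of the sample scores and identify it with this kernel in their proof. We follow that convention.

**Assumption 3.4.** $\max_{\mathbf S\in\mathcal S_T}\|\widehat\Sigma_{v\overline Z}(\mathbf S)-\Sigma_{v\overline Z}(\mathbf S,\mathbf S)\|\to_{\mathbb P}0$.

**Assumption 3.5.** $\Sigma_{v\overline Z}(\mathbf S,\mathbf S')=\pi(\mathbf S\cap\mathbf S')\,\Sigma$ for a p.d. matrix $\Sigma$.

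**Theorem 3.1** (CMRP, Theorem 6.1). *Suppose that Assumptions 3.1–3.5 and $H_0$ hold, and that $\theta=c/\sqrt T$ for a fixed $c\in\mathbb R^q$. Then:*

*(i) $AR_T\to_d\chi^2_q$;*

*(ii) $LM_T\to_d\chi^2_1$;*

*(iii) $\mathbb P\big(LR_T>\kappa_\alpha(\widehat N_2)\big)\to\alpha$.*

The idea of the proof is as follows. Up to uniformly small errors, $N_{1,T}=G_1$ and $N_{2,T}=\mu_T+G_2$, where $\mu_T$ is nonrandom and $G_1,G_2$ are independent copies of one Gaussian process. Without the errors, conditioning on $G_2$ would make all three tests exact.

The danger is that the errors steer the selection among near-maximizers at which $G_1$ takes very different values. If such near-maximizers existed, adding a small multiple $\tau$ of $G_1$ to $G_2$ would raise the expected maximum by an amount of order $\tau$. But in distribution this addition only rescales the noise by $\sqrt{1+\tau^2}$, so the gain is at most of order $\tau^2$. Independence alone would not suffice, as the next example shows.

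**Example 3.1.** Take $q=1$, two candidates $k\in\{1,2\}$ and independent standard normals $g_1,g_2,h$. Set $N_{1,T}(k)=g_k$ and $N_{2,T}(k)=h(1+|g_k|/T)$. These processes have independent Gaussian limits with unit variances, and the selection depends only on $N_{2,T}$. Yet $AR_T=\max(g_1^2,g_2^2)$ for every $T$. Assumption 3.5 excludes this example by forcing the two limit noises to have the same covariance kernel.

## 4 Conclusions

Under CMRP's assumptions and weak instruments, the null Anderson–Rubin score is asymptotically an independent copy of the noise that drives the choice of subsample. Independence makes the tests exact in the Gaussian model. Equality of the two laws makes them insensitive to small errors in the selection criterion. These two facts prove the theorem without a limit distribution for the selected subsample.

## Appendix A. Mathematical Proofs

### A.1 Proof of Theorem 2.1

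Let $s=s^*(t)$ and let $r$ be the last control date not after $t$. In both parts the contrast equals $\overline D_{P,s,n_1}-\overline D_{C,r,n_0}$. By Assumptions 2.2(i) and 2.3(i), its limit is $\mathbb ED_s(1)-\mathbb ED_r(0)$. This equals $\mathbb E\Delta_t$, by Assumption 2.3(ii) and by Assumption 2.2(ii) applied at each date in $(r,t]$. By Assumption 2.1, $\Delta_t>0$ almost surely for a complier and $\Delta_t\le0$ almost surely otherwise. So the limit is positive exactly for compliers. $\square$

### A.2 Preliminary Lemmas

We use the almost sure representation theorem [van der Vaart and Wellner (1996), Theorem 1.10.4 and Addendum 1.10.5]. It states that if $\xi_T$ converges weakly in a metric space to a tight Borel limit, then there is a probability space carrying a copy $\mathscr G$ of the limit and measure-preserving maps $\phi_T$ into the original sample spaces such that $\xi_T\circ\phi_T\to\mathscr G$ almost surely.

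Composing the data with $\phi_T$ changes none of their distributions. Under Assumption 3.3 we may therefore suppose that
$$\max_{\mathbf S\in\mathcal S_T}\|\xi_T(\mathbf S)-\mathscr G(\mathbf S)\|\to_{\mathbb P}0,\qquad \sup_{\mathbf S}\|\mathscr G(\mathbf S)\|<\infty.\tag{A.1}$$

**Lemma A.1.** *Under the conditions of Theorem 3.1 and (A.1), uniformly over $\mathcal S_T$,*
$$N_{1,T}=G_1+o_{\mathbb P}(1),\qquad N_{2,T}=\mu_T+G_2+o_{\mathbb P}(1).$$
*Here $\mu_T$ is nonrandom and bounded uniformly in $T$ and $\mathbf S$. The $2q$ coordinates of $(G_1,G_2)$ are independent copies of the process $\pi(\mathbf S)^{-1/2}\int_{\mathbf S}dW$, where $W$ is a standard Brownian motion.*

*Proof.* We suppress the argument $\mathbf S$, and all bounds are uniform over $\mathcal S_T$. Assumption 3.1 at the full sample gives $T^{-1}\|[Z:X]\|^2=O_{\mathbb P}(1)$. This quantity dominates every $\|T^{-1}w(\mathbf S)'w(\mathbf S')\|$, so $Q$ is bounded. By the eigenvalue condition $J$ is bounded too, and
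$$\overline Z'=J_Tw',\qquad J_T=[I_q:-Z'CX(X'X)^{-1}]=J+o_{\mathbb P}(1).$$

Under $H_0$, (3.1) reads $y=fa_0'+X\eta+v$, where $f=T^{-1/2}C(\mathbf S_{0,T})Zc$ has norm $O_{\mathbb P}(1)$. We have
$$M_wy-v=M_wfa_0'-P_wv,\qquad \|P_wv\|^2=\mathrm{tr}\big(\xi_T'(T^{-1}w'w)^{-1}\xi_T\big)=O_{\mathbb P}(1).$$
Thus $\|M_wy-v\|=O_{\mathbb P}(1)$, and Assumption 3.2 gives $\widehat\Sigma_v=\Sigma_v+o_{\mathbb P}(1)$.

Since $\overline Z'X=0$,
$$T^{-1/2}\overline Z'y=J_T\big(T^{-1/2}w'fa_0'+\xi_T\big)=d_Ta_0'+J\mathscr G+o_{\mathbb P}(1),$$
where $d_T(\mathbf S)=J(\mathbf S)Q(\mathbf S,\mathbf S_{0,T})(c',0')'$ is nonrandom and bounded. Assumptions 3.4–3.5, (3.2) and $\epsilon\le\pi\le1$ give $L(\widehat\Sigma_{v\overline Z})=\pi^{-1/2}L(\Sigma)+o_{\mathbb P}(1)$. Substituting in (3.3) and using $a_0'b_0=0$,
$$\begin{bmatrix}N_{1,T}\\N_{2,T}\end{bmatrix}=\pi^{-1/2}L(\Sigma)\begin{bmatrix}0\\(a_0'\Sigma_v^{-1}a_0)\,d_T\end{bmatrix}+\pi^{-1/2}L(\Sigma)\Gamma+o_{\mathbb P}(1).$$

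The first term has the form $(0',\mu_T')'$ because $L(\Sigma)$ is block lower triangular. Call the second term $(G_1',G_2')'$. It is a centered Gaussian process. By (3.2) and Assumption 3.5, its covariance kernel is
$$\frac{\pi(\mathbf S\cap\mathbf S')}{\sqrt{\pi(\mathbf S)\pi(\mathbf S')}}\,I_{2q},$$
which is the kernel of the stated process. $\square$

**Lemma A.2.** *Let $G_1,G_2$ be $\mathbb R^q$-valued processes on a finite set whose $2q$ coordinates are i.i.d. centered Gaussian processes. For a nonrandom function $\mu$, put*
$$\widetilde N=\mu+G_2,\qquad R=\max_{\mathbf S}\|\widetilde N(\mathbf S)\|,\qquad K=\mathbb E\max_{\mathbf S}|G_{2,1}(\mathbf S)|.$$
*Let $\widetilde{\mathbf S},\widehat{\mathbf S}$ be any random indices, $\widetilde u,\widehat u$ any random unit vectors and $\delta$ any random variable such that*
$$\widetilde u'\widetilde N(\widetilde{\mathbf S})=R,\qquad \widehat u'\widetilde N(\widehat{\mathbf S})\ge R-\delta.$$
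*Then for all $i,j\le q$ and $x,\tau>0$,*
$$\mathbb P\Big(\big|\widehat u_iG_{1,j}(\widehat{\mathbf S})-\widetilde u_iG_{1,j}(\widetilde{\mathbf S})\big|>2x\Big)\le\mathbb P(\delta>\tau x)+\frac{K\tau}{x}.$$

*Proof.* Write $\widehat g=\widehat u_iG_{1,j}(\widehat{\mathbf S})$ and $\widetilde g=\widetilde u_iG_{1,j}(\widetilde{\mathbf S})$. With $\iota_i$ the $i$th basis vector, define the convex function
$$\psi(s)=\max_{\mathbf S}\|\widetilde N(\mathbf S)+s\,G_{1,j}(\mathbf S)\,\iota_i\|,\qquad\psi(0)=R.$$
Since $\|z\|\ge u'z$ for every unit vector $u$,
$$\psi(s)\ge R-\delta+s\widehat g,\qquad \psi(-s)\ge R-s\widetilde g.$$
Add these inequalities and take $s=\pm\tau$ to obtain
$$\tau|\widehat g-\widetilde g|\le\delta+V,\qquad V=\psi(\tau)+\psi(-\tau)-2R,\tag{A.2}$$
where $V\ge0$ by convexity.

The process $G_{2,i}\pm\tau G_{1,j}$ has the law of $\sqrt{1+\tau^2}\,G_{2,i}$ and is independent of the other coordinates of $G_2$. Hence
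$$\mathbb E\psi(\pm\tau)=\mathbb E\max_{\mathbf S}\big\|\widetilde N(\mathbf S)+(\sqrt{1+\tau^2}-1)\,G_{2,i}(\mathbf S)\,\iota_i\big\|\le\mathbb ER+K\tau^2/2 .$$
So $\mathbb EV\le K\tau^2$, and Markov's inequality gives $\mathbb P(V>\tau x)\le K\tau/x$. The claim follows from (A.2). $\square$

### A.3 Proof of Theorem 3.1

**Reduction to the Gaussian model.** Take $G_1$, $G_2$ and $\mu=\mu_T$ from Lemma A.1, and define $\widetilde N$, $R$ and $K$ on $\mathcal S_T$ as in Lemma A.2. Each candidate has at most $m_+$ intervals and measure at least $\epsilon$, so
$$K\le2m_+\epsilon^{-1/2}\,\mathbb E\sup_{[0,1]}|W|$$
for every $T$. In particular, $R=O_{\mathbb P}(1)$. Also, $R$ dominates the absolute value of a normal variable with unit variance, so $\mathbb P(R\le x)\le x$ for all $x\geq0$.

Let $\widetilde{\mathbf S}$ be the first maximizer of $\|\widetilde N\|$ in a fixed ordering of $\mathcal S_T$. Put $\widetilde u=\widetilde N(\widetilde{\mathbf S})/R$ and $\zeta=G_1(\widetilde{\mathbf S})$. The triple $(\widetilde{\mathbf S},\widetilde u,R)$ is a function of $G_2$, which is independent of $G_1$. Therefore, for every $T$,
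$$\zeta\mid G_2\sim\mathscr N(0,I_q).\tag{A.3}$$

Let $\rho=\max_{\mathcal S_T}\|N_{2,T}-\widetilde N\|=o_{\mathbb P}(1)$. Then $|\widehat R-R|\le\rho$, so $\mathbb P(\widehat R=0)\le\mathbb P(R\le\rho)\to0$. Put $\widehat u=\widehat N_2/\widehat R$, with $\widehat u=\iota_1$ if $\widehat R=0$. Then
$$\widehat u'\widetilde N(\widehat{\mathbf S}_T)\ge\widehat R-\rho\ge R-2\rho.$$
Apply Lemma A.2 with $\delta=2\rho$ to each pair $(i,j)$, letting $T\to\infty$ and then $\tau\downarrow0$. Since $\widehat N_1=G_1(\widehat{\mathbf S}_T)+o_{\mathbb P}(1)$, we obtain the matrix approximation
$$\widehat u\,\widehat N_1'=\widetilde u\,\zeta'+o_{\mathbb P}(1).$$
For a unit vector $u$, the matrix $uz'$ has norm $\|z\|$ and trace $u'z$. Taking norms and traces therefore gives
$$\big(AR_T,\;LM_T,\;\widehat R\big)=\big(\|\zeta\|^2,\;(\widetilde u'\zeta)^2,\;R\big)+o_{\mathbb P}(1).\tag{A.4}$$

**Parts (i) and (ii).** By (A.3), $\|\zeta\|^2\sim\chi_q^2$ and $(\widetilde u'\zeta)^2\sim\chi^2_1$ for every $T$. Both parts follow from (A.4).

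**Part (iii).** The number $\ell(a,b,r)$ is the larger root of $x^2-(a-r^2)x-br^2$. For $b\ge0$, this root is nonnegative and the other is nonpositive. So for $x>0$,
$$\ell(a,b,r)\le x\iff\frac bx+\frac{a-b}{x+r^2}\le1 .$$
By rotation invariance, the distribution function of $\ell(\|\mathcal Z\|^2,(u'\mathcal Z)^2,r)$ for any unit vector $u$ is
$$F(x,r)=\mathbb P\Big(\frac{\mathcal Z_1^2}{x}+\frac{\mathcal Z_2^2+\dots+\mathcal Z_q^2}{x+r^2}\le1\Big),\qquad x>0.$$
This is the Gaussian measure of an ellipsoid, and it is at most $\mathbb P(\mathcal Z_1^2\le x)$. Hence $F$, with $F(0,r)=0$, is jointly continuous on $[0,\infty)^2$ and strictly increasing in $x$. The test thus rejects exactly when $F(LR_T,\widehat R)>1-\alpha$.

The vectors in (A.4) are $O_{\mathbb P}(1)$, and $F$ and $\ell$ are uniformly continuous on compact sets. It follows that
$$F(LR_T,\widehat R)=F\big(\ell(\|\zeta\|^2,(\widetilde u'\zeta)^2,R),\,R\big)+o_{\mathbb P}(1).$$
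By (A.3) and the probability integral transform, the first term on the right is uniform on $(0,1)$ given $G_2$, for every $T$. The rejection probability therefore converges to $\alpha$. $\square$
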